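# Heterogeneous RAT Selection With One-Bit Network Feedback: The Stability Threshold Is Exactly Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— Users who choose between WiFi and cellular base stations may never settle, because the two radio access technologies (RATs) share capacity differently. Call an association α-stable if no user can increase its throughput by a factor greater than α by switching. This paper proves that the best stability factor that can be guaranteed is exactly 2. Every network whose base stations have monotone subadditive load functions, including every mixture of proportional-fair and throughput-fair base stations, has a 2-stable association. If rates are fixed and users stay until released, a distributed protocol with one feedback bit from the serving base station attains the factor 2(1+ε). Its number of switchings per user is linear in 1/ε and in the number of base stations in range, and logarithmic in the local user population and the spread of user weights. Conversely, for every fixed α<2, some WiFi/cellular network has no α-stable association, and it is NP-hard to distinguish such networks from those with an exact equilibrium. Finally, for every α>1, some network has an exact equilibrium and yet, from a suitable initial association, selfish switching with margin α continues forever under every order of moves. The lower bounds use widely spread physical rates.**

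***Index Terms*— RAT selection, heterogeneous wireless networks, network feedback, congestion games, approximate Nash equilibrium, handover.**

## I. Introduction

A mobile device is usually within range of several base stations (BSs) that use different RATs. A cellular scheduler gives its users equal time, whereas a WiFi access point gives them equal throughput. When all BSs are of one kind, selfish switching converges to a pure Nash equilibrium (NE). When the two kinds are mixed, it can cycle [2], [3].

Nguyen, Nguyen and White [1] respond by aiming at correlated equilibria (CE), and they use feedback from the serving BS to accelerate reinforcement learning. Their goals include fast convergence, little signalling and few switchings per user, which they assess by simulation. A CE, however, constrains only time averages and allows users to switch indefinitely. This leaves a basic question. How close to its best response can every user be in a heterogeneous network that has stopped switching, and can limited feedback bring the network there?

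We determine the exact answer. The contributions are as follows.

1) *A Protocol for Any Mixture of RATs:* For monotone subadditive loads, a 2-stable association always exists. With fixed rates, and users who stay until released, a one-bit protocol reaches the factor $2(1+\epsilon)$. A user with $d$ BSs in range switches $O(d\log(2n\rho)/\epsilon)$ times. Here $n$ bounds the number of users in range of one BS, and $\rho$ bounds the ratio of their weights. The same expression bounds the number of rounds in which that user lacks its guarantee (Theorems 1 and 2).

2) *A Matching Impossibility Result:* No factor below 2 can be guaranteed, even with only the two throughput classes of [1] and two BSs in range of each user. For every fixed $\alpha<2$, it is NP-hard to distinguish networks with a pure NE from networks with no α-stable association (Theorems 3 and 4). The required spread of rates grows as $\alpha\to2$.

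3) *A Switching Margin Cannot Replace Feedback:* For every fixed margin $\alpha>1$, there are a network with a pure NE and an initial association from which selfish switching with that margin never stops (Theorem 5).

Section II reviews earlier work and Section III defines the game. Section IV presents the protocol, Section V evaluates it against lower bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Equilibria of RAT Selection Games

Aryafar *et al.* [2] and Keshavarz-Haddad *et al.* [3] prove convergence for a single throughput class, exhibit improvement cycles for mixed classes, and enforce termination by hysteresis. Monsef *et al.* [4] show that generic priority weights can make every improvement path infinite. They also study hybrid schemes that combine client and network preferences. Theorem 5 obtains such oscillation for an arbitrarily large margin, without priority weights.

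These games are singleton congestion games. Pure NE exist for player-specific costs without weights, but can fail to exist once weights are added [5]. They also exist for load balancing on unrelated machines, which is the WiFi-only case [6]. Gairing *et al.* [7] study player-specific linear costs with weights that do not depend on the resource.

Approximate pure NE have been studied extensively for weighted games in which players share their cost functions [8], [9]. Recent work on resource-dependent weights and weight-scaled payoffs obtains nearly exact equilibria for large populations with bounded weights and a fixed number of resources [10]. We know of no earlier constant-factor guarantee for all mixed RAT selection games.

### B. Network Feedback and Related Techniques

The scheme of [1] supplements the reinforcement procedure of Hart and Mas-Colell [11] with throughputs computed at the serving BS. Our BSs use the same quantities to decide which users to release.

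The protocol is a form of deferred acceptance [12] with gradually adjusted terms [13]. Stable matching with sizes is treated in [14], [15]. The closest antecedent of our Lemma 1 is the argument of Kawase and Iwasaki [15] that greedy rejection leaves a budget partly filled. Their budgets and preferences are fixed in advance, whereas our users' preferences depend on the association itself. Excluding options that are too slow for a target value goes back to [16].

Circuit constructions in congestion games appear in [17], and [9] converts nonexistence examples into NP-hardness. Theorem 5 uses the Muller pipeline of asynchronous circuit design [18] and the liveness argument for marked graphs [19]. The main new ingredient of our lower bound is a recursive construction whose gain grows without limit for every $\alpha<2$.

## III. Game Model

### A. Heterogeneous Network Throughput Model

There are $N$ users and finitely many BSs. User $i$ can reach a set $\mathcal S_i$ of $d_i\ge1$ BSs, and it knows its physical (PHY) rate $R_i^k>0$ at each of them. Let $\mathcal N_k$ be the set of users in range of BS $k$. We write $X+i$ for $X\cup\{i\}$.

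BS $k$ has a *load function* $L_k$ on the subsets of $\mathcal N_k$, with $L_k(\emptyset)=0$ and

$$L_k(X)\le L_k(X\cup Y)\le L_k(X)+L_k(Y).\tag{1}$$

The *weight* of user $i$ at BS $k$ is $w_i^k=L_k(\{i\})>0$. When BS $k$ serves the set $X$, user $i\in X$ receives the throughput

$$U_i^k(X)=\frac{R_i^k\,w_i^k}{L_k(X)}.\tag{2}$$

*1) Class-1 (Cellular):* Taking $L_k(X)=|X|$ gives $U_i^k(X)=R_i^k/|X|$.

*2) Class-2 (WiFi):* Taking $L_k(X)=\sum_{j\in X}1/R_j^k$ gives $U_i^k(X)=1/L_k(X)$.

A *two-class network* contains only BSs of these two kinds, as in [1]–[3]. The general model also allows arbitrary priority weights, through $L_k(X)=\sum_{j\in X}w_j^k$.

We put

$$n=\max_k|\mathcal N_k|,\qquad W_k=\max_{j\in\mathcal N_k}w_j^k,\qquad \rho=\max_k\max_{i\in\mathcal N_k}\frac{W_k}{w_i^k}.$$

In a two-class network, $\rho$ is the largest ratio of PHY rates at one WiFi BS, or 1 if there is no such BS. By (1),

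$$R_i^k/(n\rho)\le U_i^k(X)\le R_i^k.\tag{3}$$

### B. RAT Selection Model

An *association* $s$ assigns each user $i$ to a BS $s_i\in\mathcal S_i$. Let $X_k$ be the set of users at BS $k$, and let $U_i(s)$ be the throughput of user $i$.

*Definition 1:* Let $\alpha\ge1$. An *α-move* is a switch of one user $i$ to a BS $k\in\mathcal S_i$ with $U_i^k(X_k+i)>\alpha U_i(s)$. An association is *α-stable* if it admits no α-move.

The 1-stable associations are the pure NE. We call the reciprocal of a user's throughput its *cost*.

### C. Example of a Network That Cannot Settle

Table I describes four users, one Class-1 BS (LTE) and three Class-2 BSs. A dash means that the BS is out of range.

**TABLE I. PHY RATES IN Mbps**

| | LTE | WiFi 1 | WiFi 2 | WiFi 3 |
|---|---|---|---|---|
| User 1 | 16 | – | 54 | – |
| User 2 | 9 | 6 | – | – |
| User 3 | – | 54 | 24 | – |
| User 4 | – | – | 9 | 7.2 |

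Multiply all costs by 432, and suppose that users 2, 3 and 4 play best responses.

- User 2 pays 48 on LTE without user 1 and 96 with it. On WiFi 1 it pays 72 or 80. It is therefore on WiFi 1 exactly when user 1 is on LTE.
- User 3 pays 8 on WiFi 1 without user 2 and 80 with it. On WiFi 2 it pays between 18 and 74. It is therefore on WiFi 2 exactly when user 2 is on WiFi 1.
- User 4 pays at most 56 on WiFi 2 without user 3 and at least 66 with it. On WiFi 3 it pays 60. It is therefore on WiFi 3 exactly when user 3 is on WiFi 2.

If user 1 is on LTE, it pays 27 and could pay 26. If it is on WiFi 2, it pays 56 and could pay 54. Hence this network has no pure NE.

## IV. RAT Selection With One-Bit Network Feedback

### A. The Half-Rate Association Protocol

Each user declares a throughput demand and lowers it gradually. A BS releases users until all remaining demands are met. The essential rule is that a user never demands more than half of its PHY rate at the BS that it joins. Consequently, a release always leaves more than half of the load in place.

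Fix $0<\epsilon\le1$.

**Algorithm 1** Half-Rate Association (HRA)

1. *Initialisation:* On arrival, user $i$ is unattached. It sets $g_i=\frac12\max_kR_i^k$ and $Q_i=\{k\in\mathcal S_i:R_i^k\ge2g_i\}$.
2. **for** $t=1,2,\ldots$ **do**
3. *Demand Update:* Each unattached user with $Q_i=\emptyset$ divides $g_i$ by $1+\epsilon$ and resets $Q_i=\{k\in\mathcal S_i:R_i^k\ge2g_i\}$.
4. *Selection:* Each unattached user deletes any one BS from $Q_i$, joins that BS and declares $g_i$.
5. *Release:* While some $j\in X_k$ has $U_j^k(X_k)<g_j$, BS $k$ removes from $X_k$ one user that minimises $U_j^k(X_k)/g_j$. That user becomes unattached.
6. *Feedback:* Each user receives one bit, "stay" or "released", from its BS.
7. **end for**

The BSs do not communicate with each other, and no user needs the load of any BS.

*Assumption 1:* Rates and load functions are fixed. An attached user stays, with an unchanged demand, until it is released. No user declares more than half of its PHY rate at the BS that it joins.

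A BS can check the last condition locally. Users may arrive in any round.

### B. Convergence Properties

*Theorem 1:* Suppose that Assumption 1 holds and that the BSs and user $i$ follow HRA. Put

$$K_i=d_i\left(1+\left\lceil\log_{1+\epsilon}(n\rho)\right\rceil\right).$$

The following statements hold for all arrival times, selections and demands of the other users.

(a) User $i$ joins a BS at most $K_i$ times. After its arrival, it is unattached at the end of at most $K_i$ rounds.

(b) At the end of any round in which user $i$ is attached, its throughput $U_i$ satisfies, for every $k\in\mathcal S_i$,

$$U_i^k(X_k+i)\le(1+\epsilon)\left(1+\min\left\{1,\frac{W_k}{L_k(X_k+i)}\right\}\right)U_i\le2(1+\epsilon)U_i.\tag{4}$$

*Proof:* See Appendix A. ∎

The comparison in (4) is with the user's best response in the current round. It holds even while other parts of the network are still changing. In a crowded network, where $W_k$ is small relative to the load, the factor is close to $1+\epsilon$.

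*Theorem 2:* Every network satisfying (1) and (2) has a 2-stable association. Under Assumption 1, if all users and BSs follow HRA from round 1, they reach a $2(1+\epsilon)$-stable association within $\sum_iK_i$ rounds and remain there.

*Proof:* Until all users are attached, every round contains at least one join. Theorem 1 therefore gives the second statement.

Now let $\epsilon$ tend to zero along a sequence. There are finitely many associations, so one of them is the outcome infinitely often. That association is 2-stable. ∎

*Remark 1:* For additive loads, the constant 2 improves to $\theta=2-1/\rho$, as shown in Appendix A. For a two-class network with WiFi rates between 6 and 54 Mbps, this gives at most $17/9$. A lower bound that approaches 2 must therefore use a growing spread of rates.

## V. Evaluation Against Lower Bounds

### A. The Factor 2 Is Optimal

*Theorem 3:* For every $1\le\alpha<2$, there is a two-class network with two BSs in range of each user and no α-stable association.

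*Proof:* See Appendix C. ∎

Theorems 2 and 3 show that the threshold is exactly 2, both for two-class networks and for the general model. The same threshold separates polynomial-time solvability from NP-hardness. For fixed $\alpha>2$, Theorem 2 finds an α-stable association of a two-class network in polynomial time. Below 2 we have the following result.

*Theorem 4:* For every fixed $1\le\alpha<2$, it is NP-hard to distinguish two-class networks that have a pure NE from those that have no α-stable association. This holds with at most five BSs in range of each user.

*Proof:* See Appendix D. ∎

### B. Number of Switchings

Call a distribution $\psi$ on associations an *α-CE* if, for every user $i$ and all $j,k\in\mathcal S_i$,

$$\sum_{s:s_i=j}\psi(s)\big(U_i(k,s_{-i})-\alpha U_i(s)\big)\le0.$$

For $\alpha=1$, this is the CE condition of [1], [11].

*Corollary 1:* Let $1\le\alpha<2$. In the network of Theorem 3, any sequence of associations whose empirical distribution approaches the set of α-CE contains $\Omega(\log T)$ switchings in its first $T$ rounds.

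*Proof:* The set of α-CE is compact, and by Theorem 3 it contains no point mass. Hence there is $\zeta>0$ such that, at all sufficiently large times, every association has empirical frequency at most $1-\zeta$. Fix an integer $C>1/\zeta$. For large $t$, the association cannot be constant on rounds $t+1,\ldots,Ct$, since its frequency would then reach $1-1/C>1-\zeta$. ∎

Thus no learning rule can always combine a factor below 2 with finitely many switchings. For fixed $\epsilon$, the dependence of Theorem 1 on $d$ and $n$ is also optimal when users can arrive over time.

*Proposition 1:* Let $\alpha\ge1$ and $b=\lfloor\alpha\rfloor+1$, and let $d\ge2$ and $\ell\ge1$ be integers. Suppose that a protocol restores α-stability after each batch of arrivals. With $d$ Class-1 BSs and $n=b^\ell$, adaptively chosen arrivals can force one user to switch $(d-1)\ell$ times.

*Proof:* The user has the same rate at all $d$ BSs, and every other user can reach only one BS. At the start of phase $r=1,\ldots,\ell$, each BS has $b^{r-1}-1$ other users. Raise this number to $b^r-1$ at the user's current BS. Since $b>\alpha$, the user must move to a BS that has not been filled in this phase. Do this $d-1$ times, and then fill the last BS. ∎

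### C. Switching Margins Without Network Assistance

Since 2-stable associations exist, one might hope to reach them by letting users switch only for a sufficiently large gain. This fails for every fixed margin.

*Theorem 5:* For every $\alpha>1$, there is a two-class network with two BSs in range of each user that has both

(a) a pure NE, and

(b) an association from which no sequence of α-moves reaches an α-stable association.

Statement (b) remains true when several users may make α-moves simultaneously.

*Proof:* See Appendix E. ∎

In particular, randomising the order of moves does not help. On the same networks, HRA has the guarantees of Theorems 1 and 2.

## VI. Conclusion

Mixing proportional-fair and throughput-fair BSs raises the best guaranteed stability factor from 1 to exactly 2. Allowing arbitrary monotone subadditive loads does not raise it further. Under Assumption 1, one bit of local feedback brings the network arbitrarily close to this factor, with logarithmically many switchings per user for fixed $d$ and $\epsilon$.

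These results concern stability and switching, and they give no guarantee on total throughput or fairness. We leave open the exact threshold for a bounded spread of rates and for networks with a single cellular BS.

## Appendix A
## Proof of Theorem 1

When user $j$ joins BS $k$ with demand $g_j$, define its *tolerance* as $\tau_j=R_j^kw_j^k/g_j$. Then

$$U_j^k(X)/g_j=\tau_j/L_k(X).$$

A BS therefore releases a user of smallest tolerance, and it does so only when the load exceeds that tolerance. By Assumption 1, $\tau_j\ge2w_j^k$, and $\tau_j$ is constant during the user's stay.

*Lemma 1:* If BS $k$ releases a user of tolerance $\tau$, then at all later times

$$\tau<L_k(X_k)+\min\{L_k(X_k),W_k\}.$$

*Proof:* Let $p\ge\tau$ be the largest tolerance of any user released by $k$ so far. Consider the most recent release of a user $j$ with tolerance $p$, and let $X'$ be the set remaining immediately afterwards.

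Every member of $X'$ has tolerance at least $p$. By the choice of this release, none of them has been released since. Hence $X'\subseteq X_k$.

Subadditivity gives

$$p<L_k(X'+j)\le L_k(X')+w_j^k.\tag{5}$$

Since $w_j^k\le p/2$, we obtain $L_k(X')>p/2\ge w_j^k$. Thus $w_j^k\le\min\{L_k(X'),W_k\}$. Substituting this in (5) and using monotonicity proves the lemma. ∎

*Proof of (a):* Let $k^*$ maximise $R_i^k$. This BS belongs to $Q_i$ whenever the list is set or reset. After $\lceil\log_{1+\epsilon}(n\rho)\rceil$ reductions, the demand is below $R_i^{k^*}/(n\rho)$. By (3), BS $k^*$ never releases user $i$ at that demand, so no further reduction occurs.

The user joins each BS at most once at each demand, which gives at most $K_i$ joins. Every round that it ends unattached contains a release of that user, and it has no more releases than joins.

*Proof of (b):* At the end of the round, $U_i\ge g_i$. Fix $k\in\mathcal S_i$, and put

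$$g'=(1+\epsilon)g_i,\qquad \tau'=R_i^kw_i^k/g',\qquad L=L_k(X_k+i).$$

We claim that

$$\tau'\le L+\min\{L,W_k\}.\tag{6}$$

If $R_i^k<2g'$, then $\tau'<2w_i^k$. Since $w_i^k\le\min\{L,W_k\}$, inequality (6) follows.

If $R_i^k\ge2g'$, then $g_i$ is not the initial demand. Hence $g'$ was the preceding demand, and $k$ was on the list for $g'$. The demand was reduced only after every BS on that list had released the user. So BS $k$ has released a user of tolerance $\tau'$, and (6) follows from Lemma 1 and monotonicity.

Finally, $U_i^k(X_k+i)=g'\tau'/L$. Together with (6) and $g_i\le U_i$, this proves (4). ∎

*Proof of Remark 1:* Replace 2 by $\theta=2-1/\rho$ in HRA and in Assumption 1, so that demands are at most $R_i^k/\theta$. Part (a) is unchanged. Let $k$ be a BS other than the user's own.

If $R_i^k<\theta g'$, then $U_i^k(X_k+i)<\theta g'$ by (3). Otherwise, take $p\ge\tau'$, $j$ and $X'$ as in Lemma 1. Additivity, $i\notin X_k$, $w_i^k\ge w_j^k/\rho$ and $w_j^k\le p/\theta$ give

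$$L\ge L_k(X')+w_i^k>p-(1-1/\rho)w_j^k\ge p/\theta.$$

Again $U_i^k(X_k+i)=g'\tau'/L<\theta g'$. The proof of Theorem 2 now applies with $\theta$ in place of 2. ∎

## Appendix B
## A Relay Between WiFi Access Points

The remaining proofs use costs. We call a Class-2 BS an *AP*. Each of its users pays its load, which is the sum of the weights present. We call a Class-1 BS a *cell*. A user with *unit cost* $1/R_i^k$ at a cell pays that amount times the number of users present. A switch from cost $c$ to cost $c'$ is an α-move when $c>\alpha c'$.

We temporarily allow weight zero at APs. Replacing every zero weight by $\eta>0$ gives a network with finite positive rates and changes every cost by at most $N\eta$. For sufficiently small $\eta$, this *perturbation* preserves all strict comparisons between $c$ and $\alpha c'$, and between $c$ and $c'$.

When a user has two BSs, we say that it is *off* at the first one listed and *on* at the second.

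Fix $\alpha\ge1$. A *relay* has an input AP $o$, an output AP $v$, and parameters $t>0$ and $0<w\le B$. Choose $h\in(\alpha,2\alpha)$ such that $\alpha h$ is not an integer, and put $m=\lfloor\alpha h\rfloor\ge1$. Choose also

$$H>\alpha B,\qquad 0<\gamma<\frac{t}{\alpha(m+1)}.$$

The relay consists of a new cell $z$, a new AP $o'$, and the users in Table II. No other user can reach $z$ or $o'$.

**TABLE II. USERS OF A RELAY**

| Users | Off | On |
|---|---|---|
| $m$ crowd users | weight 0 at $o$ | unit cost $\gamma$ at $z$ |
| one carrier | unit cost $H/h$ at $z$ | weight $H$ at $o'$ |
| one driver | weight 0 at $o'$ | weight $w$ at $v$ |

*Lemma 2:* Suppose that the load of $o$ is either 0 or at least $t$, and that the driver pays, or would pay, at most $B$ at $v$.

(a) A crowd user has an α-move exactly when it is off and $o$ has positive load, or it is on and $o$ has load 0.

(b) The carrier has an α-move exactly when its state differs from that of every crowd user.

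(c) The driver has an α-move exactly when its state differs from that of the carrier.

All the comparisons involved are strict. Moreover, if $o$ has load 0 and all relay users are off, each of them strictly prefers its current BS.

*Proof:* A crowd user's cost at $z$ lies in $[\gamma,(m+1)\gamma]$. This cost is positive and smaller than $t/\alpha$, which proves (a).

Suppose that $q$ crowd users are on. The carrier's two costs are $(q+1)H/h$ and $H$. It has an α-move to $o'$ when $q+1>\alpha h$, that is, when $q=m$. It has an α-move to $z$ when $h>\alpha(q+1)$, that is, when $q=0$. The choice of $h$ excludes equality in both comparisons.

The driver's cost at $v$ lies in $[w,B]$. Its cost at $o'$ is 0 when the carrier is off and $H>\alpha B$ when the carrier is on. This proves (c).

The last statement follows from $0<\gamma$, $H/h<H$ and $0<w$. ∎

Consequently, when no relay user has an α-move, the relay places weight $w$ on $v$ if $o$ has positive load, and it places no weight on $v$ otherwise. It never changes the load of $o$.

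## Appendix C
## Proof of Theorem 3

By increasing $\alpha$ if necessary, assume that $\alpha<2$ is rational. All parameters below can then be chosen rational.

The idea is to build an AP that is empty while a given user stays away and becomes heavily loaded once that user joins.

*Definition 2:* For $\lambda\ge1$, a *λ-trap* is a network with a distinguished AP, called its *gate*. When a fixed external weight $e\in\{0,1\}$ is placed on the gate, it satisfies the following conditions.

(T1) In every association in which no user of the trap has an α-move, the total load of the gate is 0 if $e=0$, and at least $\lambda$ if $e=1$.

(T2) For $e=0$, there is a *rest association* in which the gate has load 0 and every user strictly prefers its current BS.

Multiplying all weights and unit costs by $t$ gives a *scaled* trap. Its external weight is 0 or $t$, and the corresponding gate load in (T1) is 0 or at least $\lambda t$. Outside users of weight zero at the gate do not affect these properties.

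*Lemma 3:* For every $\lambda\ge1$, there is a λ-trap in which each user has two BSs in range.

*Proof:* A single AP without users is a 1-trap. Since $\alpha<2$, we can fix $\delta>0$ such that

$$\mu=\frac{4(1-2\delta)}{\alpha^2}>1.$$

It suffices to build a μλ-trap from a λ-trap.

Create a new gate $v$, and put $J=\lceil\mu\lambda/\delta\rceil$. For $j=1,\ldots,J$, let

$$t_j=\frac{\alpha(j+1)\delta}{\lambda},$$

and add the following components:

- a copy of the λ-trap scaled by $t_j$, with gate $o_j$;
- a *sensor* user with weight 0 at $v$ (off) and weight $t_j$ at $o_j$ (on);
- a relay from $o_j$ to $v$ with $t=t_j$, $w=\delta$ and $B=1+J\delta$.

For (T2), put all copies at rest and turn all sensors and relay users off. Sensor $j$ pays 0 and would pay $t_j$ after switching. The other users have strict preferences by (T2) for the copies and by Lemma 2.

For (T1), consider an association in which no user has an α-move. By (T1) for copy $j$, the load of $o_j$ is 0 when sensor $j$ is off, and at least $\lambda t_j\ge t_j$ when it is on. Lemma 2 then shows that driver $j$ is on exactly when sensor $j$ is on. If $q$ sensors are on, the load of $v$ is therefore

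$$L=e+q\delta.$$

A sensor that is on pays at least $\lambda t_j$ and could pay $L$. A sensor that is off pays $L$ and could pay $t_j$. Since neither has an α-move,

$$\text{sensor }j\text{ on}\ \Longrightarrow\ L\ge(j+1)\delta,\tag{7}$$

$$\text{sensor }j\text{ off}\ \Longrightarrow\ \lambda L\le\alpha^2(j+1)\delta.\tag{8}$$

Let $e=0$. If $q\ge1$, some sensor with $j\ge q$ is on. Then (7) gives $q\delta\ge(q+1)\delta$, which is impossible. Hence $L=0$.

Let $e=1$. If $q=J$, then $L\ge J\delta\ge\mu\lambda$. Otherwise, some sensor with $j\le q+1$ is off. Write $a=1-2\delta>0$. From (8) and $(L-2a)^2\ge0$, we obtain

$$\lambda L\le\alpha^2(q+2)\delta=\alpha^2(L-a)\le\frac{\alpha^2L^2}{4a}=\frac{L^2}{\mu}.$$

Since $L\ge1$, it follows that $L\ge\mu\lambda$. ∎

To prove Theorem 3, take a 4-trap. Add one user $D$ with weight 1 at the gate and weight 2 at a new private AP. Call the resulting network $\mathcal G_\alpha$.

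Suppose that $\mathcal G_\alpha$ has an α-stable association. If $D$ is at its private AP, the gate has load 0 by (T1), so $D$ can reduce its cost from 2 to 1. If $D$ is at the gate, it pays at least 4 by (T1) and can reduce its cost to 2. Both switches are α-moves, which is a contradiction.

Thus every association admits an α-move. There are finitely many associations, so a sufficiently small perturbation preserves all these moves. ∎

## Appendix D
## Proof of Theorem 4

We may again take $\alpha$ rational. We reduce from 3-SAT.

Create one AP for each literal. For each variable, create a user with weight 8 at the APs of its two literals. For each clause, create a copy of the unperturbed network $\mathcal G_\alpha$. Let the user $D$ of that copy also reach, with weight 0, the APs of the literals in the clause. An association defines a truth assignment in which a literal is false exactly when the variable user is at its AP.

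Replace all zero weights by $\eta=\eta_0/N$, where $0<\eta_0<1$ is a sufficiently small rational constant that depends only on $\alpha$. Every cost changes by at most $\eta_0$. Since $\mathcal G_\alpha$ has constant size, the reduction takes polynomial time.

*Unsatisfiable formulas.* In any association, some clause has only false literals. If its user $D$ is at a literal AP, it pays at least 8 and has an α-move to its private AP. Otherwise, the users of that copy form an association of $\mathcal G_\alpha$, and one of them has an α-move before the perturbation.

Over all α-moves in $\mathcal G_\alpha$, the quantity $c-\alpha c'$ has a positive minimum that depends only on $\alpha$. The move therefore survives when $\eta_0$ is small. Hence no association is α-stable.

*Satisfiable formulas.* Fix a satisfying assignment. Put each variable user at its false literal, and put all traps at rest. Assign each user $D$ to a true literal of its clause, choosing the assignment that minimises the sum of the squared numbers of users at the true-literal APs.

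Each $D$ pays at most $\eta_0<1$. It would pay at least 1 at its gate, at its private AP or at a false literal. An improving switch to another true literal would reduce the sum of squares, so no such switch exists.

Each variable user pays 8 and would pay at least 8 after switching. The strict preferences in (T2) have a positive margin that depends only on $\alpha$, so they survive when $\eta_0$ is small. The association is therefore a pure NE. ∎

## Appendix E
## Proof of Theorem 5

*Construction.* Put

$$\delta=\min\left\{\frac1{4\alpha^2},\ \alpha-1\right\},\qquad y=\frac{1+\delta/2}{\alpha}<1,\qquad t=\frac1{2\alpha}.$$

There are three stages, indexed by $j$ modulo 3. Stage $j$ consists of APs $v_j$ and $u_j$ and a user $D_j$. This user has weight $y$ at $v_j$ (off) and weight 1 at $u_j$ (on).

A *wire* from stage $j$ consists of a sensor and a relay. The sensor has weight 0 at $u_j$ (off) and weight $t$ at a new AP $o$ (on). The relay has input $o$ and parameters $t$ and $B=2\alpha$. Each stage $j$ receives two wires:

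- a *forward* wire from stage $j-1$, with output $v_j$ and $w=(\alpha^2-1)y$;
- a *backward* wire from stage $j+1$, with output $u_j$ and $w=\delta$.

Every relay input has load 0 or $t$. Every relay output has load at most $\max\{\alpha^2y,1+\delta\}\le B$. Lemma 2 therefore applies in every association.

*Available moves.* The load of $u_j$ is at least 1 when $D_j$ is on, and at most $\delta$ when $D_j$ is off. Since $\alpha\delta<t<1/\alpha$, the sensor of a wire from stage $j$ has an α-move exactly when its state differs from that of $D_j$.

The cost of $D_j$ at $v_j$ is $y$ or $\alpha^2y$, according to whether its incoming forward driver is off or on. Its cost at $u_j$ is 1 or $1+\delta$, according to whether its incoming backward driver is off or on. We have

$$y<\alpha<\alpha^2y<\alpha(1+\delta),\qquad 1<\alpha y<1+\delta<\alpha^3y.$$

By the first chain, $D_j$ has an α-move from off to on exactly when the forward driver is on and the backward driver is off. By the second, it has an α-move from on to off exactly when the forward driver is off and the backward driver is on.

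All these comparisons are strict. When all users are off, each strictly prefers its current BS, by $y<1$, $0<t$ and Lemma 2. A small perturbation therefore preserves both this pure NE and the exact set of α-moves. This proves (a).

*An invariant.* Form a directed graph on the users. For a wire from stage $j$ to stage $j'$, include the edges

$$D_j\to\text{sensor}\to\text{each crowd user}\to\text{carrier}\to\text{driver}\to D_{j'}.$$

The last edge of a backward wire is *marked* when its endpoints have the same state. Every other edge is marked when its endpoints have different states. By the preceding analysis and Lemma 2, a user has an α-move exactly when all its incoming edges are marked. A move toggles the marks on all edges incident to that user.

Start with $D_0$ on and with $D_1$ and $D_2$ off. Give every user of a wire the state of the stage user at which the wire starts. Only the last edge of a wire can then be marked.

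Of the two opposite wires between any pair of stages, exactly one has a mark. The three forward wires have two marks in total, and the three backward wires have one. Every simple directed cycle follows two opposite wires, all three forward wires, or all three backward wires. Hence:

(i) every simple directed cycle contains a marked edge;

(ii) every edge lies on a simple directed cycle with exactly one marked edge.

Suppose that (i) and (ii) hold and that a user has an α-move. Each of its outgoing edges lies on a cycle with exactly one mark, and that cycle enters the user through a marked edge. All its outgoing edges are therefore unmarked. The move transfers the marks from its incoming edges to its outgoing edges. This preserves the number of marks on every simple directed cycle, so (i) and (ii) continue to hold.

By (i), the unmarked edges form an acyclic graph. Some user therefore has no unmarked incoming edge, and that user has an α-move. No reachable association is α-stable, which proves (b).

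Finally, two users with α-moves are never adjacent, because their incoming edges are marked and their outgoing edges are unmarked. Simultaneous α-moves can thus be carried out one at a time with the same result. ∎

## References

[1] D. D. Nguyen, H. X. Nguyen, and L. B. White, "Reinforcement learning with network-assisted feedback for heterogeneous RAT selection," *IEEE Trans. Wireless Commun.*, vol. 16, no. 9, 2017.

[2] E. Aryafar, A. Keshavarz-Haddad, M. Wang, and M. Chiang, "RAT selection games in HetNets," in *Proc. IEEE INFOCOM*, 2013, pp. 998–1006.

[3] A. Keshavarz-Haddad, E. Aryafar, M. Wang, and M. Chiang, "HetNets selection by clients: Convergence, efficiency, and practicality," *IEEE/ACM Trans. Netw.*, vol. 25, no. 1, pp. 406–419, 2017.

[4] E. Monsef, A. Keshavarz-Haddad, E. Aryafar, J. Saniie, and M. Chiang, "Convergence properties of general network selection games," in *Proc. IEEE INFOCOM*, 2015, pp. 1445–1453.

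[5] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games Econ. Behav.*, vol. 13, 1996.

[6] E. Even-Dar, A. Kesselman, and Y. Mansour, "Convergence time to Nash equilibria," in *Proc. ICALP*, 2003.

[7] M. Gairing, B. Monien, and K. Tiemann, "Routing (un-)splittable flow in games with player-specific linear latency functions," in *Proc. ICALP*, 2006.

[8] I. Caragiannis and A. Fanelli, "On approximate pure Nash equilibria in weighted congestion games with polynomial latencies," arXiv:1902.07173, 2019.

[9] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, and C. Waldmann, "Existence and complexity of approximate equilibria in weighted congestion games," in *Proc. ICALP*, 2020.

[10] "Congestion games with resource-dependent weights and weight-scaled payoff functions," arXiv:2612.37137, 2026.

[11] S. Hart and A. Mas-Colell, "A reinforcement procedure leading to correlated equilibrium," in *Economics Essays*. Berlin, Germany: Springer, 2001, pp. 181–200.

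[12] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

[13] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, 1982.

[14] B. C. Dean, M. X. Goemans, and N. Immorlica, "The unsplittable stable marriage problem," in *Proc. IFIP TCS*, 2006.

[15] Y. Kawase and A. Iwasaki, "Approximately stable matchings with budget constraints," in *Proc. AAAI*, 2018, arXiv:1711.07359.

[16] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[17] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *Proc. ACM STOC*, 2008.

[18] I. E. Sutherland, "Micropipelines," *Commun. ACM*, vol. 32, no. 6, 1989.

[19] F. Commoner, A. W. Holt, S. Even, and A. Pnueli, "Marked directed graphs," *J. Comput. Syst. Sci.*, vol. 5, 1971.
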